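# Simulated Annealing with Frozen Multipliers: Polynomial Time and Bounded Violations for Separable Constraints on Exact Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained simulated annealing (CSA) alternates Metropolis descents in the variables with Metropolis ascents in the Lagrange multipliers. Its convergence theory is asymptotic and uses logarithmic cooling. We prove that a variant with geometric cooling runs in expected polynomial time. The variant uses signed constraint functions, perturbs the objective once at random, and changes the rule that freezes multipliers. We assume that the constraints are separable, that their convex relaxation is feasible, and that the neighborhood is exact, meaning that unconstrained local search has no false minima under any linear change of the objective. This covers all separable nonconvex problems on finite domains with a feasible relaxation, and also problems on matroid bases. The output is a constrained global minimum, up to any $\varepsilon$, for right-hand sides that have each moved by at most $(1+\tau)\Delta$. Here $\Delta$ bounds the total effect of a single move on the constraints, and $\tau>0$ is arbitrary. The bound depends neither on the number of variables nor on the number of constraints. Under the same assumptions we prove a zero-temperature result: adjusting the multiplier of one badly violated constraint at a time, in any order, reaches the same bound after finitely many steps with probability one.

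## 1 Problem Definition

We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=Ax-b=0,\qquad x\in X\subseteq\{0,1\}^n, \tag{1}$$

where $A=(a_{ij})$ is a real $m\times n$ matrix with columns $a_j$, and $f$ may be given by a procedure. Inequalities are treated in Section 5.

The linear form of $h$ is only an encoding. If a variable with finitely many values is represented by one indicator per value, then every sum of nonlinear functions of single variables becomes linear.

For a probability distribution $\pi$ on $X$, we write $f(\pi)$ and $h(\pi)$ for the means. We assume throughout that the *relaxation is feasible*: $h(\pi)=0$ for some $\pi$. This holds whenever (1) has a feasible point.

**Definition 1.** A *neighborhood* assigns to each $x\in X$ a set $\mathcal N(x)\subseteq X\setminus\{x\}$ of at most $q$ points. Passing from $x$ to $z\in\mathcal N(x)$ is a *move*, and $z-x$ is its *direction*.

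**Definition 2.** The neighborhood is *exact* if, for every $w\in\mathbb R^n$, every local minimum of $f(x)+w\cdot x$ on $X$ is a global minimum.

The term is standard [17], and the condition does not involve $h$. It holds, for example, when $f$ is any separable function and a move gives one variable a new value. Problem (1) is NP-hard even in that case.

**Definition 3.** The *move size* is a number $\Delta>0$ such that $\sum_{j:\,z_j\ne x_j}\|a_j\|_1\le\Delta$ for every move from $x$ to $z$.

For instance, suppose that a move flips one bit, the coefficients lie in $[-1,1]$, and each bit occurs in at most $t$ constraints. Then we may take $\Delta=t$, however long the constraints are.

**Definition 4.** A pair $(x,\lambda)\in X\times\mathbb R^m$ is an *$(\varepsilon,s)$-saddle point* if $\|h(x)\|_\infty\le s$ and

$$f(x)+\lambda\cdot h(x)\le f(y)+\lambda\cdot h(y)+\varepsilon\qquad\text{for all }y\in X. \tag{2}$$

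By Everett's argument [5], such an $x$ is within $\varepsilon$ of the constrained global minimum of (1) with $b$ replaced by $Ax$. If $f$ is integer-valued and $\varepsilon<1$, it is an exact constrained global minimum of that nearby problem.

Section 2 reviews earlier work, and Section 3 gives the algorithm. Section 4 proves that it finds an $(\varepsilon,(1+\tau)\Delta)$-saddle point in polynomial time, and then treats zero temperature. Section 5 gives applications and limits.

## 2 Previous Work

### 2.1 Penalty Formulations

A penalty method adds weighted violations to $f$ and anneals the sum. The penalties can create false local minima even if $f$ has none, and Hajek's theorem [10] then forces logarithmically slow cooling for convergence. Geometric cooling is known to work in some problems without false minima, such as minimum spanning trees with well-separated weights [22].

### 2.2 Lagrangian Formulations

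Wah and Wang [21] introduced CSA, which searches the variables and the multipliers together. They use the Lagrangian $f+\sum_i\lambda_i|h_i|$, and they hold a multiplier fixed while its constraint is satisfied. They state asymptotic convergence under a logarithmic schedule (see also [20]). Their experiments use a geometric schedule, for which they give no guarantee. The rule that holds multipliers fixed is the starting point of this paper.

Signed multipliers have been combined with annealing heuristically [3]. For separable problems, the duality gap is bounded by the Shapley–Folkman theorem [1]. Multiplier methods built on this idea [6, 19] tighten the constraints by an amount that in general grows with $m$. In economics, price adjustment converges for substitute goods [14], and generic valuations have been used to limit ties at equilibrium prices [12].

### 2.3 Rounding Formulations

Violations of order $\Delta$ can be obtained by iterative rounding. One repeatedly computes a vertex of a linear program and drops a constraint that has few fractional variables. The method is due to Beck and Fiala [2]. It was developed in [13] and, for trees and matroids, in [15, 18]. Nguyen and Vohra [16] prove the existence of approximate equilibria under a condition close to Definitions 2 and 3.

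For signings, Guo, Fang and Lu [9] have recently reached the stronger Komlós bound, which uses $\|a_j\|_2$, with a spectral algorithm. Guo, Spielman and Zhang [8] obtain subgaussian imbalance from an Ising model. In the maximum norm, a subgaussian bound carries a factor $\sqrt{\log m}$.

Thus the existence of our solutions is not new, and we do not improve the best rounding bound. Our results concern the search. We know of no earlier proof that annealing, or multiplier adjustment driven by violations, reaches a size-independent bound in this generality. The counting step in Lemma 2 is that of [2]. Here it appears only in the analysis: the algorithms keep one integer point and one number per constraint, and they solve no linear system.

## 3 CSA with Frozen Multipliers

Let $F\ge\max f-\min f$, $0<\varepsilon\le F$ and $0<\tau\le1$. For a sufficiently large absolute constant $C_0$, put

$$R=n\Delta,\qquad P=\Big\lceil C_0\big((nmq)^2+n/\tau+m\log_2(F/\varepsilon)\big)\Big\rceil,\qquad N_T=2mP^{17}.$$

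We have made no attempt to reduce the exponents. The Lagrangian function is

$$L(x,\lambda)=f(x)+\xi\cdot x+\lambda\cdot h(x), \tag{3}$$

where $\xi$ is drawn uniformly from $[0,\varepsilon/(2n)]^n$.

```
 1. procedure FCSA
 2.   draw ξ; take any x ∈ X; set λ = 0, I = {1,…,m}, T = 2F;
 3.   repeat P times
 4.     repeat N_T times
 5.       perform one descent trial on x;
 6.       perform one ascent trial on λ;
 7.     end_repeat
 8.     remove from I every constraint that is safe;
 9.     T ← T/2;
10.   end_repeat
11.   if (x,λ) passes the final test, return it; otherwise go to 2;
12. end_procedure
```

**Fig. 1.** FCSA. The multipliers outside $I$ are frozen at their current values.

Line 5 proposes each $z\in\mathcal N(x)$ with probability $1/q$, and does nothing with the remaining probability. The proposal is accepted with probability $\min\{1,e^{-(L(z,\lambda)-L(x,\lambda))/T}\}$.

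Line 6 picks $i\in\{1,\dots,m\}$ and a sign, both uniformly. If $i\notin I$, it does nothing. Otherwise it proposes

$$\lambda'=\lambda\pm\phi\,\mathbf e_i,\qquad \phi=T/(P^4R),$$

and accepts with probability $\min\{1,e^{(L(x,\lambda')-L(x,\lambda))/T}\}$. These two acceptance rules are those of [21].

Line 8 draws a threshold $\theta$ uniformly from $[P^{15}T,2P^{15}T]$. A move from the current $x$ is *cheap* if it raises $L$ by at most $\theta$. Let $S$ be the set of coordinates changed by at least one cheap move. Constraint $i$ is *safe* if

$$\sum_{j\in S}|a_{ij}|\le\Delta. \tag{4}$$

Line 11 tests that $\|h(x)\|_\infty\le(1+\tau)\Delta$ and that no move lowers $L$ by more than $\varepsilon/(2n)$.

## 4 Polynomial-Time Convergence of FCSA

We first show by an example why multipliers must be frozen.

*Example 1.* Take $k^2$ bits $x_{uv}$, single flips, $f=0$, and the constraints

$$x_{uv}=\tfrac12\quad(1\le u,v\le k),\qquad\sum_vx_{uv}=\tfrac k2\quad(1\le u\le k).$$

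The relaxation is feasible, and $\Delta=2$. For fixed $\lambda$ and $T$, the bits are independent in equilibrium. Suppose that the multipliers keep the mean of every $h_i$ within $1/4$ of zero. Then each bit equals one with probability between $1/4$ and $3/4$. The chance that all $k$ long constraints hold within $s\ge1$ is therefore at most $(Cs/\sqrt k)^k$, for an absolute constant $C$. This is so at every temperature, because well-adjusted multipliers keep all the bits undecided. ■

**Theorem 1.** *Suppose that the neighborhood is exact and the relaxation of (1) is feasible. Then FCSA stops with probability one and returns an $(\varepsilon,(1+\tau)\Delta)$-saddle point. Each pass through Lines 2–11 succeeds with probability at least $1/2$. The expected number of trials is polynomial in $n$, $m$, $q$, $1/\tau$ and $\log(F/\varepsilon)$.*

We count trials and evaluations of $f$, and we assume exact real arithmetic. The proof has four steps.

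1. The descents keep $x$ close to a minimum of $L$.
2. The ascents ensure that some mixture of near-minima almost satisfies the unfrozen constraints.
3. A safe constraint cannot become badly violated later.
4. If no constraint is safe, there are more independent near-ties than free multipliers. The perturbation makes it unlikely that this persists.

The search is never required to reach equilibrium.

Below, $C$ denotes an absolute constant and $\|\cdot\|$ is the Euclidean norm. The vector $h_I$ is $h$ with its entries outside $I$ set to zero. Define

$$L_*(\lambda)=\min_{y\in X}L(y,\lambda),\qquad G(x,\lambda)=L(x,\lambda)-L_*(\lambda).$$

We call $G$ the *gap*, and we write $L(\pi,\lambda)$ and $G(\pi,\lambda)$ for means under $\pi$.

### 4.1 Exact Neighborhoods and Ties

**Lemma 1.** *For all $x,y\in X$ there are weights $\alpha_z\ge0$, $z\in\mathcal N(x)$, with $\sum_z\alpha_z\le n$ and the following properties.*

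*(a) The moves that change coordinate $j$ have total weight $|y_j-x_j|$.*

*(b) For every $\lambda$, $\ \sum_z\alpha_z\big(L(z,\lambda)-L(x,\lambda)\big)\le L(y,\lambda)-L(x,\lambda)$.*

*Proof.* Consider the linear program that minimizes $w\cdot(y-x)$ subject to $w\cdot(z-x)\ge f(x)-f(z)$ for all $z\in\mathcal N(x)$. A large multiple of $\mathbf 1-2x$ is feasible. By exactness, the value is at least $f(x)-f(y)$. Duality gives $\alpha\ge0$ with

$$\sum_z\alpha_z(z-x)=y-x,\qquad\sum_z\alpha_z(f(z)-f(x))\le f(y)-f(x).$$

This implies (b), since $L-f$ is affine in $x$. In each coordinate, all nonzero entries of the directions $z-x$ have the same sign, which gives (a). Summing (a) over $j$ gives $\sum_z\alpha_z\le n$. ■

We draw two consequences. First, take $y$ to be a minimizer of $L(\cdot,\lambda)$. If the gap of $x$ is positive, then

$$\text{some move lowers }L\text{ by at least }G(x,\lambda)/n. \tag{5}$$

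Second, every coordinate that varies on $X$ is changed by some move. Hence $\|h(x)-h(y)\|_1\le R$ for all $x,y\in X$. Since the relaxation is feasible, we obtain

$$\|h(x)\|_1\le R,\qquad |G(x,\lambda)-G(x,\lambda')|\le R\,\|\lambda-\lambda'\|. \tag{6}$$

**Lemma 2.** *Let $I\ne\emptyset$ and $x\in X$.*

*(a) Let $Z\subseteq\mathcal N(x)$, and let $S$ be the set of coordinates changed by these moves. If (4) fails for every $i\in I$, then $Z$ contains $|I|+1$ moves with linearly independent directions.*

*(b) Let $z_0,\dots,z_{|I|}$ be moves from $x$ with independent directions. Then there are nonzero vectors $c$ and $v$, not depending on $\xi$ or $\lambda$, such that $\|c\|_1\le n^{n+1}\|v\|_\infty$ and*

$$\sum_lc_l\big(L(z_l,\lambda)-L(x,\lambda)\big)-\xi\cdot v \tag{7}$$

*depends neither on $\xi$ nor on the multipliers in $I$.*

*Proof.* (a) Let the directions have rank $d$, and choose a basis among them. The supports of the basis vectors cover $S$. Therefore $|I|\Delta<\sum_{j\in S}\|a_j\|_1\le d\Delta$.

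(b) The $|I|+1$ vectors $h_I(z_l)-h_I(x)$ lie in a space of dimension $|I|$. Let $c\ne0$ be a linear relation among them, and put $v=\sum_lc_l(z_l-x)\ne0$. This gives the claim about (7).

The matrix of directions has entries in $\{0,\pm1\}$ and contains a nonsingular square submatrix of order $|I|+1\le n$. Cramer's rule gives $|c_l|\le n!\,\|v\|_\infty$ for each $l$. ■

### 4.2 Descents and Ascents

Fix one pass. Its temperatures are $T_k=2F\cdot2^{-k}$ for $0\le k<P$. Call a temperature $T$ *good* if its trials end with $G(x,\lambda)\le PT$. The first temperature starts with $G\le T_0$. A temperature $T$ that follows a good one starts with $G\le2PT$.

Lemmas 3 and 4 hold for every fixed $\xi$.

**Lemma 3.** *Suppose that a temperature starts with $G\le2PT$. Then $\mathbb EG\le3PT$ just before each of its ascent trials, and the temperature is good with probability at least $1-P^{-2}$.*

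*Proof.* We use an exponential drift argument in the manner of [11]. Put $\kappa=1/(8q)$ and $Y=e^{\kappa G/T}$.

An uphill proposal of height $uT$ changes $Y$ in expectation by

$$Ye^{-u}(e^{\kappa u}-1)\le\kappa ue^{-u/2}\,Y\le\kappa Y.$$

So a descent trial multiplies $Y$ in expectation by at most $1+\kappa$.

If $Y\ge e^n$, then by (5) some move divides $Y$ by at least $e$. This move contributes at most $-(1-e^{-1})Y/q\le-4\kappa Y$. In all cases, the expected value of $Y$ after a descent trial is at most $(1-3\kappa)Y+4\kappa e^n$.

By (6), an ascent trial changes $G$ by at most $R\phi\le T$. It therefore multiplies $Y$ by at most $e^\kappa$. Writing $Y_t$ for the value after $t$ pairs of trials, we get

$$\mathbb EY_{t+1}\le(1-\kappa)\mathbb EY_t+5\kappa e^n,\qquad\text{and so}\qquad\mathbb EY_t\le e^{\kappa(2P-t)}+5e^n.$$

For large $C_0$ we have $\kappa P\ge\sqrt P\ge2n$. Before any ascent trial, $\mathbb EY\le2(e^{2\kappa P}+5e^n)\le e^{3\kappa P}$, and Jensen's inequality gives the first claim.

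At the end of the temperature, $\mathbb EY\le6e^n$. Hence $G>PT$ has probability at most $6e^{n-\kappa P}\le P^{-2}$. ■

To measure how well the multipliers are adjusted, define

$$\Psi_T(\lambda,I)=\min_\pi\left[\frac{\|h_I(\pi)\|^2}{R^2}+\frac{2G(\pi,\lambda)}{P^9T}\right], \tag{8}$$

where $\pi$ ranges over all distributions on $X$. Removing constraints from $I$ cannot increase $\Psi$. Since the relaxation is feasible, the initial value of $\Psi$ is at most $2P^{-9}$.

**Lemma 4.** *Suppose that a temperature $T$ starts at $\lambda_0$ with $G\le2PT$, and that its trials end at $\lambda_{N_T}$. Then*

$$\Psi_{T/2}(\lambda_{N_T},I)\le\Psi_T(\lambda_0,I)+W,$$

*where $W\ge0$ is a random variable with $\mathbb EW\le CP^{-4}$.*

*Proof.* We compare the ascents with an exact gradient method. Put

$$\eta=\frac{\phi^2}{2mT},\qquad\Lambda=N_T\,\eta=\frac{P^9T}{R^2}.$$

*The gradient method.* Let $D(\lambda)=-T\ln\sum_ye^{-L(y,\lambda)/T}$, regarded as a function of the multipliers in $I$. Let $\mu_\lambda$ be the distribution proportional to $e^{-L(\cdot,\lambda)/T}$. Since $\ln|X|\le n$,

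$$L_*-nT\le D\le L_*,\qquad G(\mu_\lambda,\lambda)\le nT. \tag{9}$$

The gradient of $D$ is $h_I(\mu_\lambda)$. Its Hessian is $-\operatorname{Cov}_{\mu_\lambda}(h_I)/T$, whose eigenvalues lie in $[-R^2/T,0]$.

Define $\bar\lambda_0=\lambda_0$ and $\bar\lambda_{t+1}=\bar\lambda_t+\eta g_t$, where $g_t=\nabla D(\bar\lambda_t)$. We have $\eta R^2/T\le P^{-4}$. It follows that $\|g_t\|$ is nonincreasing, and that

$$D(\bar\lambda_{N_T})-D(\lambda_0)\ge\eta\big(1-\tfrac12P^{-4}\big)\sum_{t<N_T}\|g_t\|^2.$$

Let $\pi$ attain the minimum in $\Psi_T(\lambda_0,I)$. Put $p=h_I(\pi)$ and $\gamma=G(\pi,\lambda_0)$. From $D(\lambda)\le L(\pi,\lambda)$ and (9),

$$D(\bar\lambda_{N_T})-D(\lambda_0)\le nT+\gamma+\eta\sum_{t<N_T}p\cdot g_t.$$

We combine the two bounds, using $2p\cdot g_t\le\|p\|^2+\|g_t\|^2$ and $\|g_t\|\le R$. This gives

$$\|g_{N_T}\|^2\le\|p\|^2+P^{-4}R^2+2(nT+\gamma)/\Lambda.$$

Dividing by $R^2$,

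$$\frac{\|g_{N_T}\|^2}{R^2}\le\Psi_T(\lambda_0,I)+P^{-4}+2nP^{-9}. \tag{10}$$

*Tracking.* Let $(x,\lambda_t)$ be the state just before an ascent trial. The conditional mean of the step is

$$\frac{\phi}{2m}\sum_{i\in I}\operatorname{sign}(h_i(x))\big(1-e^{-\phi|h_i(x)|/T}\big)\mathbf e_i=\eta\,(h_I(x)+r),\qquad\|r\|\le P^{-4}R.$$

Put $d_t=\lambda_t-\bar\lambda_t$ and $\mu=\mu_{\bar\lambda_t}$. Adding the inequalities

$$L(x,\lambda_t)\le L(\mu,\lambda_t)+G(x,\lambda_t),\qquad L(\mu,\bar\lambda_t)\le L(x,\bar\lambda_t)+nT$$

gives $d_t\cdot(h_I(x)-g_t)\le G(x,\lambda_t)+nT$. We also have

$$\|d_{t+1}-d_t\|^2\le(\phi+\eta R)^2\le8mT\eta,\qquad 2\eta\,d_t\cdot r\le\frac{\|d_t\|^2}{N_T}+N_T\eta^2P^{-8}R^2.$$

By Lemma 3, therefore,

$$\mathbb E\|d_{t+1}\|^2\le\Big(1+\frac1{N_T}\Big)\mathbb E\|d_t\|^2+C\eta PT+N_T\eta^2P^{-8}R^2.$$

Starting from $d_0=0$, we obtain

$$\mathbb E\|d_{N_T}\|^2\le C\big(\Lambda PT+\Lambda^2P^{-8}R^2\big)\le C\,(P^5T/R)^2. \tag{11}$$

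*The new value of $\Psi$.* We use $\mu_{\bar\lambda_{N_T}}$ in (8). By (6) and (9), its gap at $\lambda_{N_T}$ is at most $nT+R\|d_{N_T}\|$. By (10), the inequality of the lemma holds with

$$W=P^{-4}+6nP^{-9}+\frac{4R\|d_{N_T}\|}{P^9T}.$$

The bound on $\mathbb EW$ follows from (11). ■

Call the pass *regular* if every temperature $T$ is good and satisfies $\Psi_{T/2}(\lambda,I)\le P^{-2}$ just before Line 8.

By Lemma 3, all temperatures are good with probability at least $1-1/P$. Sum the variables $W$ over the temperatures whose predecessors are all good. This sum has mean at most $CP^{-3}$. Markov's inequality then gives

$$\Pr(\text{the pass is regular})\ge1-C/P. \tag{12}$$

### 4.3 Freezing

**Lemma 5.** *In a regular pass with final point $x^{\rm fin}$, every constraint removed from $I$ satisfies $|h_i(x^{\rm fin})|\le(1+\tau)\Delta$.*

*Proof.* Suppose that $i$ is removed at temperature $T$ in state $(x,\lambda)$. Put

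$$M=\{y\in X: G(y,\lambda)\le P^{15}T/2\}.$$

We first show that every $y\in M$ agrees with $x$ outside $S$. Apply Lemma 1 to $x$ and $y$. No move lowers $L$ by more than $PT$. By part (b), the moves that are not cheap have total weight at most

$$(P^{15}T/2+nPT)/\theta<1.$$

By part (a), each coordinate in which $y$ differs from $x$ is then changed by a cheap move. So (4) implies that $h_i$ varies by at most $\Delta$ on $M$.

Next, $x^{\rm fin}\in M$. The later temperatures sum to at most $T$, so $\lambda$ moves by at most $N_TT/(P^4R)$ during the rest of the pass. The last temperature is good, so (6) gives

$$G(x^{\rm fin},\lambda)\le PT+2mP^{13}T\le P^{15}T/2.$$

Finally, regularity provides $\pi$ with $|h_i(\pi)|\le R/P$ and $G(\pi,\lambda)\le P^7T$. By Markov's inequality, $\pi(X\setminus M)\le1/P$. Hence

$$|h_i(x^{\rm fin})|\le|h_i(\pi)|+\mathbb E_{y\sim\pi}|h_i(x^{\rm fin})-h_i(y)|\le\Delta+2R/P\le(1+\tau)\Delta.\qquad■$$

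It remains to show that the constraints do get removed. The frozen multipliers were chosen in response to $\xi$, so they could in principle preserve many ties. The next proof excludes this by showing that a search at temperature $T$ is unlikely to be affected by digits of $\xi$ far below $T$. A similar use of noise appears in adaptive data analysis [4].

Put $\ell=\lfloor P/m\rfloor-1$.

**Lemma 6.** *Fix $k$ with $k+\ell<P$. The following event has probability at most $2P^{-2}$: the set $I$ is nonempty at the start of $T_k$, nothing is removed at $T_k,\dots,T_{k+\ell}$, and $T_{k+\ell}$ is good.*

*Proof.* Let $(I,\lambda)$ be the values at the start of $T_k$. Suppose that the event occurs, and apply Lemma 2(a) to the cheap moves at $T_{k+\ell}$. We obtain a point $x$, moves $z_0,\dots,z_{|I|}$ with independent directions, and a vector $\lambda'$ equal to $\lambda$ outside $I$, such that

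$$|L(z_l,\lambda')-L(x,\lambda')|\le2P^{15}T_{k+\ell}\qquad\text{for all }l. \tag{13}$$

Call the triple $(\xi,I,\lambda)$ *degenerate* if such a configuration exists. We bound the probability of degeneracy.

*Removing the fine digits.* Put

$$\beta=\frac{\varepsilon}{2n}\,2^{-k}P^{-21}\le P^{-21}T_k.$$

Round each entry of $\xi$ down to a multiple of $\beta$, obtaining $\bar\xi$. Since $\varepsilon/(2n)$ is an integer multiple of $\beta$, the remainder $\xi-\bar\xi$ is uniform on $[0,\beta)^n$ and independent of $\bar\xi$.

Run a second copy of the pass up to the start of $T_k$, with $\bar\xi$ in place of $\xi$ and with the same random numbers. While the two copies agree:

- an ascent trial cannot separate them;
- a descent trial separates them with probability at most $n\beta/T_k$;
- Line 8 separates them with probability at most $qn\beta/(P^{15}T_k)$, because $\theta$ is uniform.

There are at most $2mP^{18}$ descent trials and $P$ executions of Line 8. So the copies separate with probability at most $P^{-2}$.

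Let $(\bar I,\bar\lambda)$ be the values reached by the second copy. They are independent of $\xi-\bar\xi$. It remains to show that $(\xi,\bar I,\bar\lambda)$ is degenerate with probability at most $P^{-2}$.

*Using the fine digits.* Condition on $\bar\xi$, $\bar I$ and $\bar\lambda$. There are at most $(2q)^n$ choices of $x$ and of $|\bar I|+1$ independent moves. Fix one, and take $c$ and $v$ from Lemma 2(b).

Whatever the multipliers in $\bar I$ are, (13) confines $(\xi-\bar\xi)\cdot v$ to one fixed interval of length $4P^{15}T_{k+\ell}\|c\|_1$. This random variable has density at most $1/(\beta\|v\|_\infty)$. The probability of degeneracy is thus at most

$$(2q)^n\,n^{n+1}\,\frac{4P^{15}T_{k+\ell}}{\beta}=16\,(2q)^n\,n^{n+2}P^{36}\,\frac F\varepsilon\,2^{-\ell}.$$

We have $P/m\ge\sqrt P$ and $P/m\ge C_0\big(n^2q^2+\log_2(F/\varepsilon)\big)$. For large $C_0$, the last expression is therefore at most $P^{-2}$. ■

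*Proof of Theorem 1.* Apply Lemma 6 to $m$ consecutive blocks of $\ell+1$ temperatures, and combine it with (12). With probability at least $1-C/P-2m/P^2\ge1/2$, the pass is regular and every block that starts with $I\neq\emptyset$ removes a constraint.

In that case all constraints are removed, and Lemma 5 gives $\|h(x)\|_\infty\le(1+\tau)\Delta$ at the end. The final gap is at most $PT_{P-1}\le\varepsilon/(2n)$. So the test in Line 11 is passed.

Conversely, any pair that passes the test has $G\le\varepsilon/2$ by (5). Since $0\le\xi\cdot y\le\varepsilon/2$ on $X$, it satisfies (2). Each pass makes $2PN_T$ trials, and the expected number of passes is at most two. ■

*Example 1 (continued).* The constraints $x_{uv}=1/2$ are safe at once, so their multipliers freeze after the first temperature. The remaining $k$ multipliers can keep at most $k$ bits tied as the temperature falls. At least half of the long constraints then contain at most two tied bits, and they freeze in turn. This continues until no multiplier is free. ■

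### 4.4 Convergence at Zero Temperature

If we ask only for convergence, then neither the temperature nor the test (4) is needed. A multiplier can simply be held fixed whenever its constraint is currently within tolerance.

Draw $\xi$ as before, set $\lambda=0$, and move $x$ downhill to a local minimum of $L$. While $\|h(x)\|_\infty>(1+\tau)\Delta$, perform the following step.

> Choose any $i$ with $|h_i(x)|>(1+\tau)\Delta$, and let $\sigma$ be the sign of $h_i(x)$. Replace $\lambda_i$ by $\lambda_i+\sigma t$, and move $x$ downhill to a local minimum. Here $t>0$ is any rational number for which the new point has $\sigma h_i(x)\le\tau\Delta$ and $L_*$ rises by at least $\tau\Delta t/2$.

Thus a badly violated constraint pushes its multiplier until the violation has almost vanished or has changed sign. The proof shows that it suffices to stop just beyond the first such point.

**Theorem 2.** *Suppose that the neighborhood is exact and the relaxation of (1) is feasible. For almost every $\xi$, a suitable $t$ exists at every step, and every run of this procedure is finite. The final pair is an $(\varepsilon,(1+\tau)\Delta)$-saddle point.*

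*Proof.* We exclude countably many hyperplanes in the space of $\xi$. The first family consists of those on which two points of $X$ have equal values of $L$ at some rational $\lambda$. The second consists of those on which the sum $\sum_lc_l(L(z_l,\lambda)-L(x,\lambda))$ of Lemma 2(b) vanishes, for some $I$, some independent moves, and some rational values of the multipliers outside $I$.

For every remaining $\xi$, the minimizer of $L(\cdot,\lambda)$ is unique at each rational $\lambda$. By exactness, the descent finds it.

*Existence of $t$.* The function $t\mapsto L_*(\lambda+\sigma t\mathbf e_i)$ is concave and piecewise linear. Its slope is $\sigma h_i$ at the minimizer, and this initially exceeds $\tau\Delta$. The function is bounded above because the relaxation is feasible. Hence there is a first breakpoint $t^*>0$ after which the slope is at most $\tau\Delta$. The gain up to $t^*$ exceeds $\tau\Delta t^*$, so every rational $t$ slightly above $t^*$ is suitable.

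*Finiteness.* Suppose that a run is infinite. Each step raises the bounded function $L_*$ by at least $\tau\Delta t/2$. So the step lengths are summable, and $\lambda$ converges to some $\lambda^\infty$.

Let $I\ne\emptyset$ be the set of constraints chosen infinitely often. The other entries of $\lambda^\infty$ are rational. Let $M$ be the set of minimizers of $L(\cdot,\lambda^\infty)$. Since $X$ is finite, all sufficiently late steps begin and end in $M$. Consequently, each $h_i$ with $i\in I$ varies by more than $\Delta$ on $M$.

Fix $x\in M$. Put $Z=\mathcal N(x)\cap M$, and let $S$ be the set of coordinates changed by these moves. For $y\in M$, Lemma 1(b) forces the weights $\alpha_z$ to vanish outside $Z$. By Lemma 1(a), $y$ agrees with $x$ outside $S$. So (4) fails for every $i\in I$.

By Lemma 2(a), $Z$ contains $|I|+1$ moves with independent directions. None of them changes $L(\cdot,\lambda^\infty)$. This puts $\xi$ on an excluded hyperplane, a contradiction.

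When the run stops, $x$ minimizes $L(\cdot,\lambda)$ and every constraint is within tolerance. ■

## 5 Consequences for Constrained Problems

### 5.1 Inequalities and Exact Feasibility

Consider constraints $l\le Ax\le u$, where bounds may be infinite or equal. Put $\rho=(1+\tau)\Delta$. Let $V(l,u)$ be the least value of $f(\pi)$ over distributions whose mean satisfies the constraints. This value is at most the constrained global minimum.

**Corollary 1.** *Suppose that the neighborhood is exact. Then FCSA achieves each of the following in expected polynomial time.*

*(a) If the relaxation is feasible, it finds $x$ with $f(x)\le V(l,u)+\varepsilon$ that violates no constraint by more than $2\rho$.*

*(b) If the relaxation remains feasible after every bound is tightened by $2\rho$, it finds a feasible $x$ with $f(x)\le V(l+2\rho\mathbf 1,u-2\rho\mathbf 1)+\varepsilon$.*

*Proof.* (a) Each $(Ax)_i$ stays within $R$ of its value at the starting point. We may therefore assume that $u_i-l_i\le2R$.

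Introduce slack variables $y_i\in[l_i-\rho,u_i+\rho]$. Each is encoded by $2n+4$ bits of equal weight and zero cost. Each bit has weight at most $\Delta$. Allowing flips of these bits preserves exactness and the move size.

Apply Theorem 1 to the constraints $Ax-y=0$. Its output has a residual $r=Ax-y$ with $\|r\|_\infty\le\rho$, which gives the bound on violations.

Let $\pi$ attain $V(l,u)$, with mean $\bar x$. The vector $A\bar x-r$ lies in the box of slack values, so it is the mean of $y$ under some distribution of the slack bits. Together with $\pi$, this distribution has mean residual $r$. Averaging (2) over it gives $f(x)\le f(\pi)+\varepsilon$.

(b) Apply (a) to the tightened bounds. ■

For example, consider a 0–1 packing problem with nonnegative data and all capacities at least $2\rho/\delta$. A mixture of the optimum, with weight $1-\delta$, and the empty solution meets the tightened bounds. So FCSA returns a feasible solution with profit at least $(1-\delta)\mathrm{OPT}-\varepsilon$, for any number of constraints.

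### 5.2 Problem Classes

Table 1 lists some exact neighborhoods. In the first three rows, exactness follows from separability. In the last two, it is the local optimality criterion for matroids and valuated matroids [7]. A product of such problems, with the objectives added, is again exact.

**Table 1.** Problems covered by Theorems 1 and 2 when the relaxation is feasible.

| Problem | Move | Admissible $\Delta$ |
|---|---|---|
| 0–1 linear program | flip one bit | $\max_j\Vert a_j\Vert_1$ |
| Separable nonlinear program on finite domains | give one variable any new value | twice the largest $\ell_1$ change of $h$ in one move |
| Allocation of bundles of at most $t$ goods, with arbitrary valuations | one agent changes bundle | $2t$ |
| Minimum-cost spanning tree with degree constraints | exchange two edges | $4$ |
| Bases of a valuated matroid with linear constraints | exchange two elements | $2\max_j\Vert a_j\Vert_1$ |

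In the second row, one value of each variable is normalized to contribute zero to $Ax$. Continuous variables can be placed on a grid, and the time is then polynomial in the grid size.

In the third row, the multipliers are prices, which may have either sign. Theorem 2 says that, for generic valuations, adjusting one price at a time brings every excess demand within $2t(1+\tau)$ of zero. Complementarities among the goods of a bundle are unrestricted.

### 5.3 Limits

As a function of $\Delta$ alone, the tolerance is optimal up to a factor $2(1+\tau)$. The constraint $\Delta x_1=\Delta/2$ on a single bit has a feasible relaxation, yet it is always violated by $\Delta/2$.

Even on feasible instances, no expected polynomial-time algorithm can guarantee violations below $\Delta/3$ unless $\mathrm{NP}=\mathrm{RP}$. Exact cover by 3-sets has $\Delta=3$ and integer violations, so such an algorithm would solve it.

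Exactness cannot simply be omitted. Without it, some linear change of $f$ has a false local minimum, at which a descent stops even if there are no constraints.

## 6 Conclusions

For separable constraints with a feasible relaxation, and for exact neighborhoods, we have shown the following.

1. Metropolis descents and ascents at a common, geometrically falling temperature find a near-global minimum of a nearby problem in expected polynomial time. Each right-hand side moves by little more than the size of one move.
2. The mechanism is the freezing of multipliers. Each free multiplier can sustain only one independent tie, so freezing some constraints leads to the freezing of others.
3. At zero temperature, adjusting only the multipliers of badly violated constraints terminates, in any order, with probability one.

Three limitations remain. The polynomial in Theorem 1 has a very high degree. Theorem 2 gives no bound on the number of steps. Both theorems use the signed Lagrangian (3), and neither is a statement about the absolute-value Lagrangian of [21].

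## References

1. J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1(3):225–245, 1976.
2. J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8, 1981.
3. C. Delacour. Self-adaptive Ising machines for constrained optimization. arXiv:2501.04971, 2025.
4. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *Proc. STOC*, 2015.
5. H. Everett. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11(3):399–417, 1963.
6. A. Falsone, K. Margellos, and M. Prandini. A decentralized approach to multi-agent MILPs: finite-time feasibility and performance guarantees. *Automatica*, 103:141–150, 2019.
7. A. Dress and W. Wenzel. Valuated matroids: a new look at the greedy algorithm. *Applied Mathematics Letters*, 3(2):33–35, 1990. See also K. Murota, *Discrete Convex Analysis*, SIAM, 2003, Chapter 6.
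8. H. Guo, D. A. Spielman, and X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639, 2026.
9. S. Guo, E. X. Fang, and J. Lu. Vector balancing in polynomial time. arXiv:2609.23540, 2026.
10. B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13(2):311–329, 1988.
11. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.
12. J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra. Do prices coordinate markets? *Proc. STOC*, 2016.
13. R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani. Global wire routing in two-dimensional arrays. *Algorithmica*, 2:113–129, 1987.
14. A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 50(6):1483–1504, 1982.
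15. T. Király, L. C. Lau, and M. Singh. Degree bounded matroids and submodular flows. *Combinatorica*, 32:703–720, 2012.
16. T. Nguyen and R. Vohra. (Near-)substitute preferences and equilibria with indivisibilities. *Journal of Political Economy*, 2024.
17. C. H. Papadimitriou and K. Steiglitz. *Combinatorial Optimization: Algorithms and Complexity*. Prentice-Hall, 1982.
18. M. Singh and L. C. Lau. Approximating minimum bounded degree spanning trees to within one of optimal. *Journal of the ACM*, 62(1), 2015.
19. R. Vujanic, P. Mohajerin Esfahani, P. J. Goulart, S. Mariéthoz, and M. Morari. A decomposition method for large scale MILPs, with performance guarantees and a power system application. *Automatica*, 67:144–156, 2016.
20. B. W. Wah, Y. Chen, and T. Wang. Simulated annealing with asymptotic convergence for nonlinear constrained optimization. *Journal of Global Optimization*, 39:1–37, 2007.
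21. B. W. Wah and T. Wang. Simulated annealing with asymptotic convergence for nonlinear constrained global optimization. *Proc. Principles and Practice of Constraint Programming*, pages 461–475, 1999.
22. I. Wegener. Simulated annealing beats Metropolis in combinatorial optimization. *Proc. ICALP*, 2005.
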